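# Information-Anchored Tests under Strategic Dropout: Theory and Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** After reference-based imputation, the information-anchored variance of Cro, Carpenter and Kenward is typically larger than the repeated-sampling variance, and it has been criticised for lacking a frequentist justification. We ask how far someone who watches the accumulating results, and decides who drops out, can raise the type I error. We consider equal trial arms, normal outcomes with known covariance, and missing at random dropout that may depend on the outcomes of other patients. With the repeated-sampling variance, the error of a jump to reference analysis can be pushed arbitrarily close to one. With the anchored variance or Rubin's variance, and dropout in the active arm, a nominal 2.5% test has error at most 3.29%. This holds for every sample size, number of visits, covariance matrix and mechanism. As the level tends to zero, the worst-case inflation factor tends to exactly 5/4. For the anchored variance it becomes 3/2 if the reference arm may lose as many patients as the active arm. Copy reference is also protected, whereas copy increments in reference and last mean carried forward have no protection that is uniform in the number of visits. The main tool is a reflection inequality for general missing at random mechanisms.

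## 1. Introduction

Reference-based multiple imputation (Carpenter et al., 2013) fills in the outcomes of patients who leave an active arm by using the data of a reference arm. Which variance should accompany the estimate remains disputed. Rubin's variance overstates the repeated-sampling variance (Seaman et al., 2014; Tang, 2017). Cro et al. (2019) defended it as approximately *information-anchored*, meaning that it loses the same fraction of information as a primary analysis under missing at random (MAR). The principle has since been examined for other outcomes; see, for example, Burger (2026). However, Cro et al. accept that the anchored variance is not the long-run variance of the estimate, and Bartlett (2021) concludes that a frequentist should not use it.

Part of the case made by Cro et al. concerns incentives: the rules should be fair to both regulator and sponsor, and losing data should not be rewarded. This suggests a question that, to our knowledge, has not been asked. *How much can be gained by choosing which data to lose?*

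A simple case shows why the variance matters. Suppose there is one follow-up visit, the reference arm is complete, and a fraction $t$ of the active arm is observed. The jump to reference (J2R) estimate is $t$ times the difference in observed means. On dividing by its repeated-sampling standard error, $t$ cancels and we recover the ordinary $Z$-statistic. Someone who follows up active patients one at a time, and loses the rest once this statistic is significant, is then sampling to a foregone conclusion (Anscombe, 1954; Armitage et al., 1969). The resulting data are nevertheless MAR. With the anchored standard error the statistic is $tZ$, so each patient lost raises the threshold.

In a longitudinal trial there is far more scope for such behaviour. Patients can be selected on their histories, withdrawn at different visits and followed up in any order. Our aims are to:

1. find the worst-case type I error of anchored J2R inference over all such mechanisms, and
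2. determine which of the other imputation methods considered by Cro et al. are similarly protected.

The link between stopping rules and ignorable missingness is well known (Rubin, 1976; Molenberghs et al., 2014). The closest results we know of are the stochastic curtailment bound of Lan et al. (1982), and the maximal error rates under sample size reassessment of Proschan and Hunsberger (1995) and Graf and Bauer (2011). These concern when to stop and how many patients to recruit. They do not cover imputation or general longitudinal dropout.

Section 2 defines the worst-case size. Section 3 gives the theory for J2R, and Section 4 treats the other methods. Sections 5 and 6 give numerical values and an illustration, and Section 7 is a discussion. Proofs are in the Appendices.

## 2. Worst-Case Size under Missing at Random

Let $\mathbf Y$ contain the on-treatment outcomes of all the patients in a trial. A *pattern* specifies the last observed visit of each patient. We require that baseline is always observed and that at least one patient per arm completes.

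A *MAR mechanism* is a conditional distribution of the pattern given $\mathbf Y$, in which the probability of each pattern depends only on the components of $\mathbf Y$ observed under that pattern. This is Rubin's (1976) condition, in the form called everywhere MAR by Seaman et al. (2013). It does not require patients to drop out independently. It includes every strategy that reveals outcomes one by one, keeps all that it reveals, and uses them to decide what to reveal next. MAR mechanisms need not in general be sequential (Robins and Gill, 1997), and we do not assume that they are.

We consider two classes:

- $\mathcal M_1$: MAR mechanisms under which the reference arm is complete, as in the theory of Cro et al.;
- $\mathcal M_2$: MAR mechanisms under which the reference arm has at least as many completers as the active arm.

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Fix $\alpha<1/2$ and let $\bar\Phi(z)=\alpha$. A test rejects when the estimate exceeds $z$ standard errors. Its *worst-case size* $\alpha_j^*$ is the supremum of its rejection probability when the arms have the same mean profile. The supremum is over $\mathcal M_j$ and, unless stated otherwise, over all sample sizes, numbers of visits, covariance matrices and common mean profiles.

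Our bounds use Mills' ratio,
$$M(x)=\frac{\bar\Phi(x)}{\phi(x)}=\int_0^\infty e^{-v^2/2-xv}\,dv .$$
For $x>0$ it satisfies $x^{-1}-x^{-3}\le M(x)\le x^{-1}$.

## 3. Jump to Reference and Theory for Strategic Dropout

### 3.1. Theoretical Results

Proposition 1 records the estimates and variances. Proposition 2 is an inequality for general MAR mechanisms, and Theorem 1 applies it to J2R.

#### Trial Data

Each arm $g\in\{a,r\}$ (active, reference) has $n$ independent patients, seen at baseline $k=0$ and at visits $k=1,\dots,J$. A patient's outcome vector is $Y\sim N(\mu_g,\Sigma)$, with $\Sigma$ known and positive definite. The arms share a baseline mean, both in truth and in the imputation model. The on-treatment effect is $\Delta=\mu_{aJ}-\mu_{rJ}$.

Write $\Sigma=CC^T$ with $C$ lower triangular. The *innovations* $X=C^{-1}Y$ are independent, with unit variances and means $\nu_g=C^{-1}\mu_g$. Observing $Y$ up to a given visit is the same as observing $X$ up to that visit. With $c_k=C_{Jk}$, the baseline-adjusted final outcome is $\sum_{k\ge1}c_kX_k$, and $c_J\neq0$. The complete-data analysis compares its means in the two arms, and has variance
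$$V_0=\frac2n\sum_{k\ge1}c_k^2 .$$

Index the pairs $(g,k)$, $k\ge1$, by $i$. Let $t_i$ be the fraction of arm $g$ observed at visit $k$, and put
$$\pi_i=1-t_i,\qquad \rho_i=\pi_i/t_i,\qquad t=t_{aJ},\qquad \pi=1-t .$$
Define a unit vector $\ell$ by $\ell_{ak}=-\ell_{rk}=c_k/\sqrt{nV_0}$, and let
$$U=\sum_i\ell_i^2\rho_i,\qquad m=\max(\rho_{aJ},\rho_{rJ}).$$
If $\bar X_{gk}$ is the mean of the observed innovations, the MAR estimate is $\hat\Delta=\sum_{k\ge1}c_k(\bar X_{ak}-\bar X_{rk})$. For a fixed pattern its variance is $V_0(1+U)$.

Imputation uses a flat prior on the means and infinitely many imputations. Reference patients are imputed under MAR. We express three variances as multiples of $V_0$:

- the repeated-sampling variance $V_S$, calculated for a fixed pattern;
- the information-anchored variance $V_A=1+U$;
- Rubin's variance $V_R$, with within-imputation variance $V_0$.

The complete-data variance of Cro et al. has a further non-negative term, of order $n^{-2}$. Including it would leave our upper bounds valid.

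**PROPOSITION 1.** *Under J2R,*
$$\hat\theta=t\hat\Delta,\qquad V_S=t^2(1+U),\qquad V_R=1+\sum_i\ell_i^2\Big\{\pi_i+\frac{(\pi-\pi_i)^2}{t_i}\Big\}.$$
*Under copy reference (CR) with a complete reference arm,*
$$\hat\theta=\sum_{k\ge1} c_kt_{ak}(\bar X_{ak}-\bar X_{rk}),\qquad V_R=1+\sum_{k\ge1}\ell_{ak}^2(\pi_{ak}+\pi_{ak}^2).$$

PROOF: Appendix A. Formulae of this kind are known (Tang, 2017; White et al., 2020). □

**PROPOSITION 2.** *Let $A=(\hat\Delta-\Delta)/\sqrt{V_0}$ and $\kappa\ge0$. For every MAR mechanism,*
$$P\{A>z(1+m+\kappa U)\}\le\alpha+\phi(z)\,M\{(1+2\kappa)z-2z^{-1}-3z^{-3}\}.\tag{1}$$
*For every mechanism in $\mathcal M_1$,*
$$P\{A>z(1+m+\kappa U)\}\le\alpha+\phi(z)\,M\{(3+2\kappa)z-z^{-1}\}.\tag{2}$$

PROOF: Appendix B.1. □

**THEOREM 1.** *Consider the J2R test.*

*(a) With the anchored variance or Rubin's variance,*
$$\alpha_1^*\le\alpha+\phi(z)\,M(4z-z^{-1}).$$

*(b) With the anchored variance,*
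$$\alpha_2^*\le\alpha+\phi(z)\,M(2z-2z^{-1}-3z^{-3}).$$
*With Rubin's variance the same bound holds with the term $2z$ replaced by $(2\sqrt2-1)z$.*

*(c) As $\alpha\to0$, we have $\alpha_1^*/\alpha\to5/4$ for both variances, and $\alpha_2^*/\alpha\to3/2$ for the anchored variance. The limits are the same if $J$ and $\Sigma$ are held fixed.*

PROOF: Appendix B.2. □

Thus, at small levels, the freedom offered by a longitudinal trial is worth no more than simple optional stopping.

**COROLLARY 1.** *For any mean profiles, any mechanism in $\mathcal M_1$, and $V=V_A$ or $V_R$, the nominal 95% interval $\hat\theta\pm1.96\sqrt{V_0V}$ covers $t\Delta$ with probability at least 93.4%. Here $t\Delta$ is the J2R effect for the realised pattern.*

PROOF: We have $\hat\theta-t\Delta=tA\sqrt{V_0}$. The proof of Theorem 1(a) bounds $P(tA>z\sqrt V)$ whatever the means, and the bound is below 3.29% at $z=1.96$. Reflecting all outcomes about their means preserves $\mathcal M_1$ and changes the sign of $A$. This gives the other tail. □

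### 3.2. Further Comments

(a) Some inflation is unavoidable. Suppose a test is the usual one on complete data, and rejects with positive probability under some fixed incomplete pattern. Use that pattern whenever the test would reject under it, and otherwise observe everything. This mechanism is MAR. It keeps every complete-data rejection and adds others, so the size exceeds $\alpha$.

(b) Exact control requires only a small change. By Theorem 1, the critical value 2.08 keeps the size below 2.5% throughout $\mathcal M_1$. With the anchored variance, 2.20 does so throughout $\mathcal M_2$.

(c) Some restriction on the reference arm is necessary. If the active arm is complete, J2R is the MAR analysis, and optional stopping in the reference arm goes unpenalised. Inequality (1) supplies a remedy. The MAR $Z$-statistic multiplied by $\min(t_{aJ},t_{rJ})$ satisfies the anchored bound of Theorem 1(b) under *every* MAR mechanism. The proof is the same, with this minimum in place of $t$.

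#### Summary

The anchored J2R test acts as a sequential boundary for dropout. Its error is bounded in finite samples, uniformly over designs and mechanisms, and the bound has the correct leading constant.

## 4. Other Variances and Other Imputation Methods

The remaining methods in Table 1 of Cro et al. are CR, copy increments in reference (CIR), last mean carried forward (LMCF) and the $\delta$-method. For an active patient last seen at visit $j$, the final marginal mean is $\mu_{aj}+\mu_{rJ}-\mu_{rj}$ under CIR and $\mu_{aj}$ under LMCF. The $\delta$-method adds $\delta$ per missed visit to the MAR imputation.

**THEOREM 2.** *For CR with the anchored variance or Rubin's variance, $\alpha_1^*\le4\alpha-2\alpha^2$. If $J$ and $\Sigma$ are held fixed, then $\alpha_1^*/\alpha\to5/4$ as $\alpha\to0$.*

PROOF: Appendix B.3. □

**THEOREM 3.** *For every $\alpha$, we have $\alpha_1^*=1$ in each of the following cases.*

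*(a) J2R or CR with the repeated-sampling variance, the primary MAR analysis, and the $\delta$-method with $\delta=O(n^{-1/2})$. This holds for every fixed $J$ and $\Sigma$.*

*(b) CIR or LMCF with the anchored variance or Rubin's variance. This holds even if half the active arm must complete.*

PROOF: Appendix B.4. □

Part (a) is the classical foregone conclusion in this setting. Part (b) shows that anchoring alone is not sufficient. CIR and LMCF allow a chance high at an intermediate visit to be carried to the end of the trial.

## 5. Numerical Results

Table 1 evaluates Theorem 1 at $\alpha=0.025$. The lower bounds in its first three rows come from (6) in Appendix B.2.

**Table 1.** Worst-case size of the nominal 2.5% J2R test.

| Mechanisms | Variance | At least | At most |
|---|---|---|---|
| $\mathcal M_1$ | anchored or Rubin's | 3.10% | 3.29% |
| $\mathcal M_2$ | anchored | 3.57% | 4.57% |
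| $\mathcal M_2$ | Rubin's | 3.57% | 4.82% |
| either class | repeated-sampling | 100% | 100% |

The last row requires very large trials and extreme dropout, but moderate dropout already has an effect. Restrict the sequential mechanism of Appendix B.2 to $U\le U_0$. Since $\sqrt{1+U}\le1+U/2$, the first-passage formula for Brownian motion with drift shows that the limiting size of the repeated-sampling test is at least
$$\alpha+\int_0^\infty\phi(z-v)\left\{\bar\Phi\Big(\frac{v+zU_0/2}{\sqrt{U_0}}\Big)+e^{-zv}\,\bar\Phi\Big(\frac{v-zU_0/2}{\sqrt{U_0}}\Big)\right\}dv .$$
Numerical integration gives about 4.4% when at most a fifth of the active arm can be lost ($U_0=1/8$). It gives about 6.5% when at most half can be lost ($U_0=1/2$).

## 6. Application to a Peer Review Trial

Cro et al. re-analysed a trial of training for peer reviewers (Schroter et al., 2004), in which the self-taught arm lost a larger share of its participants than the untrained arm. Their "copy no-training" analysis gave an effect of 0.172, with a Rubin standard error of 0.069. Only one follow-up was analysed, so in our model this is also the J2R analysis.

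The statistic is 2.49, with nominal one-sided $p=0.006$. Setting $z=2.49$ in the bound for Rubin's variance in Theorem 1(b) gives 0.011. The calculation is only indicative, because the covariance was estimated and the arms were not exactly equal in size. It suggests that the finding would survive even the least favourable mechanism in $\mathcal M_2$.

## 7. Discussion

The repeated-sampling variance is appropriate when patients drop out independently of one another. The anchored J2R test retains a guarantee when dropout responds to the emerging results, as it might in an open-label trial or after a leak of interim data. This is a frequentist reason for anchoring. The price is the familiar loss of power, and we do not claim that the anchored test is the most powerful one with this guarantee.

Our results assume normal outcomes, equal arms and known covariance. Estimating the regression slopes under selective dropout adds terms that we have not bounded. The results give no protection against discarding outcomes that have already been seen, since that is not MAR. Finally, we have not found the best constant for CR that is uniform in the number of visits.

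## Appendix A: Proof of Proposition 1

The posterior draws $\nu_i^*\sim N\{\bar X_i,1/(nt_i)\}$ are independent. Under MAR imputation, the completed mean of innovation $i$ is
$$t_i\bar X_i+\pi_i\nu_i^*+\varepsilon_i,$$
with independent $\varepsilon_i\sim N(0,\pi_i/n)$.

J2R keeps the pre-dropout means and the covariance, and changes the final mean from $\mu_{aJ}$ to $\mu_{rJ}$. It therefore subtracts $\sum_kc_k(\nu_{ak}^*-\nu_{rk}^*)$ from each imputed final outcome in the active arm. The completed-data estimate is then
$$\sqrt{nV_0}\sum_i\ell_i\{t_i\bar X_i+(\pi_i-\pi)\nu_i^*+\varepsilon_i\}.$$
Its mean over imputations is $t\hat\Delta$, which gives $V_S$. Adding its variance over imputations to $V_0$ gives $V_0V_R$.

Under CR, missing active innovations are drawn with means $\nu_{rk}^*$. The completed-data estimate is
$$\sum_kc_k(t_{ak}\bar X_{ak}+\pi_{ak}\nu_{rk}^*+\varepsilon_{ak}-\bar X_{rk}),$$
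and we again take its mean and variance. □

The same calculation gives $V_S=V_R=V_A$ for the MAR analysis and the $\delta$-method.

## Appendix B: Proofs

For $i=(g,k)$, let $\xi_i$ be $n^{-1/2}$ times the sum of $X_k-\nu_{gk}$ over all patients in arm $g$. Let $b_i$ be the same quantity with the sum restricted to patients observed at visit $k$. Then $\xi$ is a standard normal vector, $Z=\ell\cdot\xi\sim N(0,1)$, and
$$A=\sum_i\ell_ib_i/t_i .$$

Let $\mathcal O$ denote the pattern together with the observed values. Under MAR, the probability of the pattern cancels from the conditional density of the missing values. Hence
$$\text{given }\mathcal O,\text{ the }\xi_i\text{ are independent }N(b_i,\pi_i).\tag{3}$$
This is the only consequence of MAR that the upper bounds use.

### B.1. Proof of Proposition 2

We adapt the reflection argument for a linear boundary (Lerche, 1986), reflecting in a direction that depends on the pattern. The following lemma controls the cost of that dependence. It is a form of a known inequality (Vitale, 1996; Bobkov and Götze, 1999).

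**LEMMA 1.** *For a standard normal vector $\xi$, finitely many vectors $w_j$ and constants $a_j$,*
$$E\exp\max_j\big(w_j\cdot\xi-\tfrac12|w_j|^2-a_j\big)\le\exp E\max_j(w_j\cdot\xi-a_j).$$

PROOF: Call the two maxima $H(\xi)$ and $K(\xi)$. Since $w\cdot(x-y)\le\frac12|w|^2+\frac12|x-y|^2$, we have $H(x)\le K(y)+\frac12|x-y|^2$.

Let $Q$ have density $e^H/Ee^{H(\xi)}$ with respect to the standard normal law, and let $D$ be its Kullback–Leibler divergence from that law. Talagrand's (1996) inequality states that there is a coupling of $\xi'\sim Q$ and $\xi$ with $E|\xi'-\xi|^2\le2D$. Therefore
$$\log Ee^{H(\xi)}=EH(\xi')-D\le EK(\xi).\qquad\square$$

Let $\mathcal E=\{A>z(1+m+\kappa U)\}$, which is determined by $\mathcal O$. Then
$$P(\mathcal E)\le\alpha+P(\mathcal E,\,Z<z).$$
If $U=0$ the data are complete, because $c_J\ne0$, and so $A=Z$. Only patterns with $U>0$ contribute to the last term.

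*Step 1: reflection.* Fix $\mathcal O$ with $U>0$. Put $d_i=\ell_i\rho_i/U$, so that $\ell\cdot d=1$. By (3), $\xi$ lies in the affine space $\{x:x_i=b_i\text{ whenever }\pi_i=0\}$, where it has density
$$p(x)\propto\exp\Big\{-\sum_{\pi_i>0}\frac{(x_i-b_i)^2}{2\pi_i}\Big\}.$$

Write $v=\ell\cdot x-z$ and $\Psi x=x-2vd$. The map $\Psi$ is an affine involution of this space, so it preserves Lebesgue measure. It reverses the sign of $v$. Hence
$$P(Z<z\mid\mathcal O)=E\left[\frac{p(\Psi\xi)}{p(\xi)}\,1\{Z>z\}\;\Big|\;\mathcal O\right].$$

For all $i$ we have $\ell_i/(t_iU)=\ell_i/U+d_i$, and this equals $d_i/\pi_i$ when $\pi_i>0$. When $\pi_i=0$, both $d_i$ and $x_i-b_i$ vanish. Thus
$$\begin{aligned}\log\frac{p(\Psi x)}{p(x)}&=2v\Big(\frac{z+v-A}{U}+d\cdot x\Big)-2v^2\Big(\frac1U+|d|^2\Big)\\&=-2v\,\frac{A-z}{U}+2v\,d\cdot x-2v^2|d|^2 .\end{aligned}$$

Write $d=\ell+e$, where $e\perp\ell$. Then $d\cdot x=z+v+e\cdot x$ and $|d|^2=1+|e|^2$. On $\mathcal E$, and for $v>0$, it follows that
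$$\log\frac{p(\Psi x)}{p(x)}\le2vz(1-\kappa)+\Big\{2v\Big(e\cdot x-\frac{zm}{U}\Big)-2v^2|e|^2\Big\}.$$

*Step 2: removing the mechanism.* Replace the term in braces by its maximum over the finitely many permitted patterns with $U>0$. The bound is now a function of $x$ alone, so we may average over $\mathcal O$ and use the standard normal law of $\xi$.

The variables $e\cdot\xi$ are jointly independent of $Z$. Conditioning on $Z=z+v$, and applying Lemma 1 with $w=2ve$ and $a=2vzm/U$, gives
$$P(\mathcal E,\,Z<z)\le\int_0^\infty\phi(z+v)\,e^{2vz(1-\kappa)+2vEF}\,dv=\phi(z)\,M\{(2\kappa-1)z-2EF\},\tag{4}$$
where
$$F=\max_{\text{patterns}}\,(e\cdot\xi-zm/U).$$

*Step 3: reduction to Brownian motion.* Let $\eta=\xi-Z\ell$, so that $e\cdot\xi=d\cdot\eta$. For a set $I$ of indices, put $\eta(I)=\sum_I\ell_i\eta_i$ and $s(I)=\sum_I\ell_i^2$. With $I_y=\{i:\rho_i>y\}$,
$$e\cdot\xi-\frac{zm}{U}=\frac{\int_0^m\{\eta(I_y)-z\}\,dy}{\int_0^m s(I_y)\,dy}\le\max_{0\le y<m}\frac{\eta(I_y)-z}{s(I_y)} .$$
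Here $s(I_y)>0$, because $I_y$ contains the last visit of at least one arm.

Dropout is monotone, so in each arm $I_y$ consists of a final block of visits, possibly empty. The sums $\sum_{k\ge j}\ell_{gk}\xi_{gk}$ can be realised as the values, at times $\sum_{k\ge j}\ell_{gk}^2$, of independent standard Brownian motions $B_g$ on $[0,\frac12]$. Then $Z=B_a(\frac12)+B_r(\frac12)$, and
$$F\le\bar F=\sup_{\substack{0\le s,s'\le1/2\\ s+s'>0}}\frac{B_a(s)+B_r(s')-(s+s')Z-z}{s+s'} .$$

*Step 4: complete reference arm.* Here only $s'=0$ occurs. The process $\{B_a(s)-sZ\}/s$ has covariance $1/\max(s_1,s_2)-1$. It therefore has the law of $W(1/s-1)$, for a standard Brownian motion $W$.

The supremum of a standard Brownian motion with drift $-z$ is exponential with mean $1/(2z)$. Hence
$$EF\le E\sup_{y\ge1}\{W(y)-z(1+y)\}=-2z+\frac1{2z}.$$
Substituting in (4), and recalling that $M$ is decreasing, proves (2).

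*Step 5: dropout in both arms.* Taking $s=s'=\frac12$ shows that $\bar F\ge-z$. For $x>0$, put $\zeta=z-x$ and $q=z+x$. Let $S_g=\max_{[0,1/2]}B_g$ and $R_g=2S_g-B_g(\frac12)$. The process $B_a(s)+B_r(s')-(s+s')Z$ is independent of $Z$. So, for almost every $x$,
$$P(\bar F>x-z)=P(S_a+S_r>z\mid Z=\zeta)=P(R_a+R_r>q\mid Z=\zeta).$$

By the reflection principle, $(R_g,B_g(\frac12))$ has density $2y\,\phi_{1/2}(y)$ at $(y,w)$ for $|w|\le y$, where $\phi_{1/2}$ is the $N(0,\frac12)$ density. For $\sigma>q$, the set $\{w:|w|\le y,\ |\zeta-w|\le\sigma-y\}$ has length at most $\sigma-\zeta$. The density of $(R_a+R_r,Z)$ at $(\sigma,\zeta)$ is therefore at most
$$(\sigma-\zeta)\int_0^\sigma4y(\sigma-y)\,\phi_{1/2}(y)\,\phi_{1/2}(\sigma-y)\,dy\le(\sigma-\zeta)\,\sigma^2\phi(\sigma).$$

Integrating over $\sigma>q$ and dividing by $\phi(\zeta)$ gives
$$P(\bar F>x-z)\le e^{-2zx}\{2xq+2-\zeta M(q)\}.$$
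Also $\zeta M(q)=qM(q)-2xM(q)\ge1-z^{-2}-2x/z$. Consequently
$$E\bar F+z\le\int_0^\infty e^{-2zx}\Big(1+\frac1{z^2}+2zx+\frac{2x}z+2x^2\Big)dx=\frac1z+\frac3{2z^3}.$$
Substituting in (4) proves (1). □

### B.2. Proof of Theorem 1

*Upper bounds.* In both classes $t\le t_i$ for all $i$, and $1/t=1+m$. Under the null hypothesis the test rejects when $tA>z\sqrt V$. If
$$\sqrt V\ge1+\kappa tU,\tag{5}$$
then rejection implies $A>z(1+m+\kappa U)$, and Proposition 2 applies.

Put $u=\sum_i\ell_i^2\pi_i$, so that $tU\le u\le\pi$. We check (5) in each case.

- For the anchored variance, $(tU)^2\le\pi U$. So $(1+tU/2)^2\le1+tU+\pi U=V_A$, and $\kappa=\frac12$ is allowed.
- For Rubin's variance in $\mathcal M_1$, the reference arm contributes $\pi^2/2$. So $V_R\ge1+u+\pi^2/2\ge(1+tU/2)^2$, and again $\kappa=\frac12$.
- For Rubin's variance in $\mathcal M_2$, we have $V_R\ge1+tU$. Since $\sqrt{1+y}\ge1+(\sqrt2-1)y$ on $[0,1]$, we may take $\kappa=\sqrt2-1$.

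This proves (a) and (b). As $\alpha=\phi(z)M(z)$ and $M(x)\sim1/x$, it also gives the upper limits in (c).

*A sequential mechanism.* For $\mathcal M_1$, observe the whole reference arm, and then follow active patients to completion one at a time, in a fixed order. For $\mathcal M_2$, follow one patient from each arm at a time. Stop as soon as the test would reject if all remaining patients were withdrawn after baseline, and withdraw them. Both mechanisms are MAR.

Put $\lambda=2$ in the first case and $\lambda=1$ in the second, so that $1/t=1+\lambda U$. Embed the partial sums of the centred adjusted outcomes in Brownian motion. By time inversion, the successive values of $A$ have the joint law of $W(1+U)$ at $t=1/n,\dots,1$, where $W$ is a standard Brownian motion. This holds for any $J$ and $\Sigma$.

Suppose the test rejects whenever $A>zh(U)$, with $h$ continuous. Continuity of paths and Fatou's lemma give
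$$\liminf_{n\to\infty}P(\text{reject})\ge P\{W(1+U)>zh(U)\text{ for some }U\ge0\}.$$

*Lower bounds.* Suppose $h(U)\le1+\gamma U$ on $[0,U_0]$, where $\gamma\ge1$. Conditioning on $W(1)$, the probability that $W(1+U)$ ever exceeds $z(1+\gamma U)$ is
$$\alpha+\int_0^\infty\phi(z-v)\,e^{-2\gamma zv}\,dv=\alpha+\phi(z)M\{(2\gamma-1)z\}.$$
An exceedance after $U_0$ requires $W(y)/y>z(1+\gamma U_0)/(1+U_0)$ for some $y\ge1+U_0$. We bound this event by time inversion and the reflection principle. The worst-case size is therefore at least
$$\alpha+\phi(z)M\{(2\gamma-1)z\}-2\bar\Phi\Big(z\,\frac{1+\gamma U_0}{\sqrt{1+U_0}}\Big).\tag{6}$$

For J2R, $h(U)=(1+\lambda U)\sqrt V$. On these patterns $V_R=1+(\pi+\pi^2)/2$ when $\lambda=2$, and $V_R=1+\pi$ when $\lambda=1$. Both variances thus give $h(0)=1$ and $h'(0)=\lambda+\frac12$.

Any $\gamma>\lambda+\frac12$ is therefore allowed for some $U_0>0$. As $z\to\infty$, (6) divided by $\alpha$ tends to $1+1/(2\gamma-1)$. Letting $\gamma\downarrow\lambda+\frac12$ gives $1+1/(2\lambda)$, which is $5/4$ or $3/2$. This proves (c). □

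For Table 1, note that $h$ is convex for the anchored variance, so we may use its chord. We take $U_0=\frac12$ and $\gamma=2\sqrt6-2$ when $\lambda=2$. We take $U_0=1$ and $\gamma=2\sqrt2-1$ when $\lambda=1$. The same lower bounds apply to Rubin's variance, since $V_R\le V_A$ on these patterns.

### B.3. Proof of Theorem 2

For $1\le j\le J$, put
$$G_j=\sum_{k\ge j}\ell_{rk}\xi_{rk},\qquad s_j=\sum_{k\ge j}\ell_{rk}^2>0,\qquad p_j=\pi_{aj}-\pi_{a,j-1},$$
with $\pi_{a0}=0$ and $G_{J+1}=0$. The $G_j$ are determined by $\mathcal O$. The $p_j$ are non-negative with sum at most one, and $u=\sum_jp_js_j$.

By the Cauchy–Schwarz inequality, $V_A\ge V_R\ge1+u+2u^2\ge(1+u/2)^2$. Under the null hypothesis, Proposition 1 shows that the rejection event $\mathcal E$ implies
$$\ell\cdot b-\sum_jp_jG_j>z(1+u/2).\tag{7}$$

*Uniform bound.* By (3), $Z\mid\mathcal O\sim N(\ell\cdot b,u)$, so $Z\ge\ell\cdot b$ with conditional probability at least $\frac12$. When this happens, (7) implies that
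$$Z^*=\max_{1\le j\le J+1}(Z-G_j)>z .$$
This is the curtailment argument of Lan et al. (1982). For any event $\mathcal D$ determined by the reference arm, it gives
$$P(\mathcal E\cap\mathcal D)\le2P(Z^*>z,\ \mathcal D).\tag{8}$$

Now $Z-G_j=\sum_k\ell_{ak}\xi_{ak}+\sum_{k<j}\ell_{rk}\xi_{rk}$. Embedding the second sum in Brownian motion shows that $Z^*$ is stochastically at most $(N+|N'|)/\sqrt2$, with $N,N'$ independent standard normal. This is the larger of the two independent standard normal variables $(N\pm N')/\sqrt2$. Hence $P(\mathcal E)\le2(2\alpha-\alpha^2)$.

*Fixed design.* Fix $\epsilon\in(0,1)$, and let $\mathcal D=\{G_j>(1-\epsilon)zs_j\text{ for all }j\le J\}$. On $\mathcal E\cap\mathcal D$, (7) gives $\ell\cdot b-z>(\frac32-\epsilon)zu$.

If $u=0$, then $Z>z$. Otherwise, for $v>0$, the conditional density of $Z$ at $z-v$ is at most $e^{-(3-2\epsilon)zv}$ times its value at $z+v$. Thus
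$$P(\mathcal E\cap\mathcal D)\le\alpha+\phi(z)M\{(4-2\epsilon)z\}.$$

Next apply (8) to $\mathcal D^c$. For $j\le J$, the variable $Z-G_j$ has variance $1-s_j$, and $G_j-s_jZ$ is independent of $Z$. So
$$P(\mathcal E\cap\mathcal D^c)\le2\sum_{j\le J}\bar\Phi\Big(\frac z{\sqrt{1-s_j}}\Big)+2\alpha\sum_{j\le J}P(G_j-s_jZ\le-\epsilon zs_j).$$
The right side is $o(\alpha)$, and does not depend on $n$ or the mechanism. Letting $\epsilon\to0$ gives the upper limit $5/4$.

When all dropout directly follows baseline, CR and J2R have the same estimate and variances. The lower limit therefore follows from Appendix B.2. □

### B.4. Proof of Theorem 3

(a) Use the sequential mechanism with $\lambda=2$. For J2R and CR with $V_S$, and for the MAR analysis, the test rejects when $A>z\sqrt{1+U}$. The $\delta$-method adds $\pi J\delta/\sqrt{V_0}$ to $A$, and this shift is bounded uniformly in $n$ and $\pi$. By the law of the iterated logarithm, $\limsup_{y\to\infty}W(y)/\sqrt y=\infty$ almost surely. The limiting rejection probability is therefore one.

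(b) Take $\Sigma$ to be the identity, all means zero and $n$ even. For $1\le j<J$, let $H_j=(\bar Y_{aj}-\bar Y_{rj})/\sqrt{V_0}$ for CIR, and $H_j=\bar Y_{aj}/\sqrt{V_0}$ for LMCF, with means taken over the whole of each arm.

Fix $L>0$. Withdraw a pre-specified half of the active arm immediately after the first such visit with $H_j>L$, and withdraw nobody if there is no such visit. This mechanism is in $\mathcal M_1$. The $H_j$ are independent and identically distributed normal variables, so withdrawal occurs with probability tending to one as $J\to\infty$.

After withdrawal at visit $j$,
$$\hat\theta/\sqrt{V_0}=H_j/2+\omega .$$
Here $\omega$ depends only on the data at visit $J$. It is normal with mean zero and variance $3/8$ for CIR or $3/4$ for LMCF. The anchored variance is $3/2$, and Rubin's variance is $13/8$ for CIR or $11/8$ for LMCF.

All these variances are below 2. The lower limit of the rejection probability as $J\to\infty$ is therefore at least $P(\omega>z\sqrt2-L/2)$, which tends to one as $L\to\infty$. □
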